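# Finite-Step Compositional Abstraction of Linear Stochastic Networks: The Exact Limit of Local Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavaei, Soudjani and Zamani abstract stochastic networks with unstabilizable subsystems by using simulation functions that decay only every $M$ steps. Their inputs act once per $M$ steps, and they leave open when a suitable $M$ exists and how large it must be. We determine how far this approach extends for linear networks on $\mathbb R^n$ with unconstrained inputs, when interfaces remain local but may act at every step. The answer is an explicit number $\theta$, defined through invariant subspaces and determinants. If $\theta\ge1$, no abstraction has a finite-step simulation function with linear decay under memoryless local interfaces, even nonlinear and time-varying ones. If $\theta<1$, ordinary grid abstractions have one, and linear interfaces of period $O(n^5)$ attain the optimal decay rate $\theta$. If $\theta=0$ and each interface reads its whole local state, the $M$-step error matrix can be made zero with $M\le 11n^2$. An example needs $M>(n-1)^2$ for this. We also find the least number of subsystems whose interfaces need memory. As a consequence, we characterize the discrete-time linear systems that periodic memoryless output feedback can stabilize, centrally or decentrally.

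## 1. Introduction

**Motivations.** A controller synthesized on an abstraction is transferred to the concrete system by an *interface function*. In a compositional design, each subsystem has its own interface, which reads only local information. One-step dissipativity conditions [LSZ18] then require every subsystem to be stabilizable.

Lavaei, Soudjani and Zamani [LSZ19] relax this requirement by sampling the network every $M$ steps. To keep the design decentralized, their Assumption 1 allows an external input only at the last of these steps. After their Lemma 2.6, they state that they know of no general condition ensuring a suitable $M$, and of no upper bound on it. We ask which linear networks can be treated once Assumption 1 is dropped, and which cannot be treated by any choice of abstraction, local interface and $M$.

**Related Literature.** Finite-step Lyapunov functions go back to [AP98]. They give nonconservative tests for networks that are already exponentially stable [GL15, NMW20], but they do not say whether local feedback can make a network stable. Lower bounds on the size of abstractions are given in [DG25].

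For decentralized controllers *with memory*, stabilizability is well understood. Time variation removes some of the fixed modes of [WD73], as shown in [AM81]. The remaining obstructions are the quotient fixed modes [KHY78, KÖ94, GA97].

Stabilization by time-varying output feedback *without memory* is known as Brockett's problem [Bro99]. In discrete time, periodic pole assignment under additional conditions is studied in [AW92]. A necessary and sufficient condition for second-order systems with one input and one output appears in [Leo02].

**Contributions.** All results concern linear networks on $\mathbb R^n$ with unconstrained inputs.

1. We define a number $\theta$ and prove a lower bound that holds for all abstractions and all measurable memoryless local interfaces (Theorem 4.2). It excludes finite-step simulation functions with linear decay when $\theta\ge1$.
2. We attain the rate $\theta$ exactly with linear gains of period $O(n^5)$. The bound does not depend on the coefficients or the topology (Theorem 5.1).
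3. When $\theta=0$ and interfaces read the whole local state, the worst-case number of steps needed to make the error matrix zero is $\Theta(n^2)$ (Theorem 5.1 and Proposition 6.1).
4. We determine exactly how many subsystems need an interface with memory (Corollary 5.2).

**Closest Works.** Artstein and Weiss [AW05] show that a controllable and observable system with one input and one output can be driven to zero by memoryless time-varying feedback exactly when $C\operatorname{adj}(A)B\ne0$. We borrow two of their ideas: an open-loop input can be realized by a gain whenever the output is nonzero, and directions can be annihilated one at a time.

We treat any number of stations, inputs and outputs, and systems that are not minimal. We also treat the case in which the state cannot be driven to zero, where a determinant bounds the decay rate from below. The main work is to attain this bound in every dimension with a polynomial period. We are not aware of an earlier result of this kind, even for a single station. The proof uses McLaughlin's theorem on groups generated by transvections [McL67]. Our lower bound is a volume argument, in the tradition of data-rate theorems [NE04].

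## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$, and the spectral radius is $\rho(\cdot)$. Constants hidden in $O(\cdot)$ are absolute.

### 2.2. Linear Networks

After the internal inputs are eliminated, a network of $N$ linear subsystems takes the form

$$x(k+1)=Ax(k)+\sum_{i=1}^N B_i\nu_i(k)+R\varsigma(k),\qquad y_i(k)=C_ix(k).\tag{2.1}$$

Here $x=[x_1;\dots;x_N]\in\mathbb R^n$, the inputs $\nu_i\in\mathbb R^{m_i}$ are unconstrained, and $\varsigma$ is i.i.d. noise. The vector $y_i$ is what the $i$th interface reads. An unactuated subsystem has $B_i=0$.

We say that the network has *full local information* if $C_ix=x_i$ and $B_i$ vanishes outside the rows of subsystem $i$. This is the setting of [LSZ19]. Unless this property is mentioned, $B_i$ and $C_i$ are arbitrary.

### 2.3. Abstractions and Local Interfaces

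Let $\xi$ collect the noise sequence and any auxiliary randomness.

**Definition 2.1.** An *abstraction* is a process $(\hat x(k),\hat\nu(k))$, with $\hat x(k)\in\mathbb R^n$, that is determined by a fixed $\hat x(0)$ and by $\xi$. A *local interface* for subsystem $i$ is a family of Borel maps

$$\nu_i(k)=\varphi_{i,k}\big(y_i(0),\dots,y_i(k),\xi\big).$$

It is *memoryless* if $\varphi_{i,k}$ depends only on $y_i(k)$ and $\xi$.

Thus every interface may know the time and the whole abstract trajectory. The interfaces of [LSZ18] are memoryless. For $M\ge2$, those of [LSZ19] have memory, because they hold a sample of $x_i$ for $M-1$ steps.

Our constructions use only the *grid abstraction*, in which each original subsystem rounds its state and its internal input at every step. It satisfies

$$\hat x(k+1)=A\hat x(k)+\sum_iB_i\hat\nu_i(k)+R\varsigma(k)-\eta(k),\qquad\|\eta(k)\|\le\delta,\tag{2.2}$$

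where $\delta$ bounds the total rounding error. On $\mathbb R^n$ the grid is countable. Restricting it to a bounded region, with finitely many abstract inputs, gives a finite MDP that obeys (2.2) until it leaves the region.

**Example 2.2.** Take two scalar subsystems with full local information:

$$x_1(k+1)=ax_1(k)+bx_2(k)+\nu_1(k)+\varsigma_1(k),$$
$$x_2(k+1)=bx_1(k)+ax_2(k)+\varsigma_2(k).$$

Let $a=b=1$. Then $(A^M)_{22}=2^{M-1}$, so under Assumption 1 of [LSZ19] the second sampled subsystem is unstabilizable for every $M$. However, the local gains $0,-4,0$ give

$$\begin{bmatrix}1&1\\1&1\end{bmatrix}\begin{bmatrix}-3&1\\1&1\end{bmatrix}\begin{bmatrix}1&1\\1&1\end{bmatrix}=0 .$$

Now let $a=0$ and $b=2$. The network is still controllable and observable from subsystem 1, but the closed-loop determinant is $-4$ for every gain. We will see that no memoryless interface works in this case.

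## 3. Finite-Step Simulation Functions

We use the form of simulation function required by the closeness guarantee [LSZ19, Theorem 3.2].

**Definition 3.1.** Fix an abstraction and local interfaces. Let $V$ be a finite nonnegative function of $x$, $\hat x$ and the memory of the interfaces, if any, and let $V(k)$ be its value at time $k$. It is a *finite-step simulation function with linear decay* (FSF) if there are $M\ge1$, $\alpha\in\mathcal K_\infty$, $\hat\kappa\in(0,1)$ and $\psi\ge0$ such that $V\ge\alpha(\|x-\hat x\|)$ and

$$\mathbb E\big[V((j+1)M)\mid\text{past up to time }jM\big]\le(1-\hat\kappa)V(jM)+\psi$$

for all $j\in\mathbb N$ and all $x(0)\in\mathbb R^n$.

For a tuple of gains $K=(K_1,\dots,K_N)$, write

$$A(K)=A+\sum_iB_iK_iC_i .$$

A *schedule* of length $M$ is a sequence $K(0),\dots,K(M-1)$. Its *transition matrix* is $\Phi=A(K(M-1))\cdots A(K(0))$. Repeated periodically, it defines the memoryless interfaces

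$$\nu_i(k)=\hat\nu_i(k)+K_i(k)\big(y_i(k)-C_i\hat x(k)\big).\tag{3.1}$$

**Lemma 3.2.** Suppose that a schedule has $\|\Phi\|<1$. There is a constant $c$, independent of $\delta$, such that under (2.2) and (3.1) the function $V=\sum_i\|x_i-\hat x_i\|^2$ is an FSF with $\psi=c\delta^2$. Moreover, along every trajectory,

$$\sup_{k\ge0}\|x(k)-\hat x(k)\|\le c\big(\|x(0)-\hat x(0)\|+\delta\big).$$

All proofs are in the Appendix. In this construction, abstract inputs are free at every step and closeness holds at every step. The local MDPs also keep the original interconnection graph. These are the three sources of conservatism listed in [LSZ19, Remark 2.5].

## 4. A Lower Bound for Interconnected Systems

Call a subspace $Y$ *invariant* if $A(K)Y\subseteq Y$ for all $K$. Equivalently,

$$AY\subseteq Y,\quad\text{and for each } i,\quad C_iY=0\ \text{ or }\ \operatorname{im}B_i\subseteq Y.\tag{4.1}$$

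Fix a maximal chain $0=Y_0\subsetneq\dots\subsetneq Y_q=\mathbb R^n$ of invariant subspaces. The quotients $F=Y_s/Y_{s-1}$ are the *factors* of the network. Let $A_F(K)$ be the map induced on $F$ by $A(K)$.

Subsystem $i$ is *active* in $F$ if $C_iY_s\ne0$ and $\operatorname{im}B_i\not\subseteq Y_{s-1}$. In that case (4.1) gives $\operatorname{im}B_i\subseteq Y_s$ and $C_iY_{s-1}=0$. Hence $B_i$ and $C_i$ induce nonzero maps on $F$, with the same product $C_iB_i$. It also follows that each subsystem is active in at most one factor, and that $A_F(K)$ depends only on the gains of subsystems active in $F$.

**Definition 4.1.** Write

$$\det(zI-A_F(K))=z^{\dim F-r_F}\big(a_F(K)+O(z)\big),$$

where $a_F$ is a nonzero polynomial in $K$. The factor $F$ is *rigid* if $r_F\ge1$ and $a_F$ is constant. Put

$$\theta_F=\begin{cases}|a_F|^{1/r_F},&F\text{ rigid},\\ 0,&\text{otherwise},\end{cases}\qquad\qquad\theta=\max_F\theta_F .$$

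Let $\theta_0$ be the largest $\theta_F$ among factors with no active subsystem, or $0$ if there is no such factor.

In a rigid factor, no gain changes the number or the product of the nonzero eigenvalues, and $\theta_F$ is the geometric mean of their moduli. The factors with no active subsystem carry the classical quotient fixed modes. By the Jordan–Hölder theorem, $\theta$ and $\theta_0$ do not depend on the chain.

**Theorem 4.2.** Let $F$ be a rigid factor and let $r=r_F$. Consider any abstraction and any local interfaces such that the interfaces of the subsystems active in $F$ are memoryless.

(i) If $x(0)$ is uniform on a ball of radius $\varrho$ and independent of $\xi$, then for all $k\in\mathbb N$ and $\varepsilon>0$,

$$\mathbb P\big(\|x(k)-\hat x(k)\|\le\varepsilon\big)\le c\,(\varepsilon/\varrho)^r\,\theta_F^{-rk}.\tag{4.2}$$

The constant $c$ depends only on the network and $F$.

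(ii) If $\theta_F\ge1$, no FSF exists, whatever the value of $M$.

For $\theta_F>1$ the obstruction is local. The ball may lie inside a single grid cell, and the probability of closeness still decays exponentially.

## 5. Construction of Interfaces

The next theorem shows that Theorem 4.2 describes the only obstruction.

**Theorem 5.1.** There is an absolute constant $c_0$ such that the following hold for every network (2.1).

(i) Every schedule of length $M$ has $\rho(\Phi)\ge\theta^M$. For every $M\ge c_0n^5$, some schedule has $\rho(\Phi)=\theta^M$.

(ii) If $\theta=0$, some schedule of length $M\le47n^3$ has $\Phi=0$. Under full local information, $M\le11n^2$ suffices.

(iii) Suppose that $A$ is invertible and that there is a single factor, in which some subsystem is active. Then some schedule of length $M=O(n^5)$ has $\Phi=\theta^MI$.

**Corollary 5.2.**

(i) An abstraction with memoryless local interfaces and an FSF exists if and only if $\theta<1$. In that case the conclusions of Lemma 3.2 hold for a suitable schedule.

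(ii) With arbitrary local interfaces, an abstraction with an FSF exists if and only if $\theta_0<1$. In that case, the least number of subsystems whose interfaces need memory equals the number of factors with $\theta_F\ge1$. One real register in each of these subsystems suffices.

The condition $\theta_0<1$ is the classical condition on quotient fixed modes. The new content of (ii) is the exact amount of memory.

Theorem 5.1(i) also says that periodic decentralized output feedback without memory can stabilize (2.1) exactly when $\theta<1$. For a single station, the condition takes a simple form.

**Corollary 5.3.** A controllable and observable triple $(A,B,C)$ of any dimensions can be stabilized by periodic memoryless linear output feedback, except when

$$|\det A|\ge1\quad\text{and}\quad CA^{-1}B=0,$$

in which case it cannot. The optimal rate is $|\det A|^{1/n}$ if $A$ is invertible and $CA^{-1}B=0$, and it is $0$ otherwise.

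**Remark 5.4.** The case $\theta=0$ is typical. Assume full local information and a strongly connected interconnection graph, and fix some $B_i\ne0$. Let the diagonal blocks of $A$ and the blocks on the arcs vary freely. For almost all such $A$, the triple $(A,B_i,C_i)$ is controllable and observable by Lin's theorem [Lin74]. Also $C_iA^{-1}B_i\ne0$ for almost all $A$, since this holds at $A=I$. Corollary 5.3 and Theorem 5.1(i) then give $\theta=0$.

**Remark 5.5.** If $0<\theta<1$, a schedule may have to be repeated many times before $\|\Phi\|<1$. Outside case (iii), no bound depending only on $n$ holds in general. For example, the unactuated network $A=\frac12I+\gamma\left[\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right]$ has $\theta=\frac12$ and $(A^M)_{11}=2^{-M}(1+2M\gamma)$.

## 6. Case Study

All three networks below have scalar subsystems, full local information and one actuator.

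### 6.1. A Ring with One Actuated Cell

Consider the topology of the traffic network in [LSZ19], with $n\ge2$ cells and indices taken modulo $n$:

$$x_i(k+1)=ax_i(k)+bx_{i-1}(k)+\varsigma_i(k),\qquad b\neq0 .$$

Add an input to cell 1 only. The network is controllable and observable from that cell, and

$$\det(zI-A(K))=(z-a-K)(z-a)^{n-1}-b^n .$$

Hence $\theta=0$ if $a\ne0$, and $\theta=|b|$ if $a=0$.

For $a\ge1$ and $b>0$ we have $(A^M)_{ii}\ge1$. The unactuated cells therefore never become stabilizable under Assumption 1 of [LSZ19], whereas Theorem 5.1 applies with $M\le11n^2$. For $a=0$ and $|b|\ge1$, no memoryless interface admits an FSF, but an interface with one register does.

### 6.2. A Rigid Network That Needs Time Variation

Let $\beta\ge3$, $0<\gamma<1$, and

$$A(K)=\begin{bmatrix}K&-\beta&\gamma\\1&0&0\\0&1&0\end{bmatrix}.$$

The characteristic polynomial is $z^3-Kz^2+\beta z-\gamma$, and $\theta=\gamma^{1/3}$. No constant gain is stabilizing, because that would force $|\beta|<3$.

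Let $K(0),K(1)$ be the two real roots of $s^2-(\beta^2/\gamma)s+2\beta$. The characteristic polynomial of $A(K(1))A(K(0))$ is

$$z^3-\big(K(0)K(1)-2\beta\big)z^2+\big(\beta^2-\gamma(K(0)+K(1))\big)z-\gamma^2=z^3-\gamma^2 .$$

Three repetitions give $\Phi=\theta^6I$.

### 6.3. A Network That Needs Quadratically Many Steps

Let $m=n-1\ge1$. Omitting the noise and writing $x^+$ for the next state, consider

$$x_1^+=x_m+x_n,\qquad x_{j+1}^+=x_j\ \ (1\le j<m),\qquad x_n^+=x_m+\nu_n.\tag{6.1}$$

**Proposition 6.1.** Network (6.1) has $\theta=0$, and every schedule with $\Phi=0$ has length $M>(n-1)^2$.

## 7. Discussion

For linear networks with unconstrained inputs, finite-step simulation functions with linear decay reach exactly the networks with $\theta<1$ when interfaces are memoryless. With local memory, they reach exactly those with $\theta_0<1$.

Our gains are applied locally but are computed from the whole model. They may be large, as may the constant in Lemma 3.2. We do not claim that the exponent $5$ is optimal. The quadratic lower bound concerns $\Phi=0$, and we do not know whether $\|\Phi\|<1$ can always be reached sooner when $\theta=0$. Bounded inputs and nonlinear networks are not covered.

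## 8. Appendix

### 8.1. Technical Discussions

In this subsection, $F$ is a factor with at least one active subsystem. We write $n,A,B_i,C_i,r,a$ for its dimension, its induced maps and the data of Definition 4.1. Subsystem indices range over the active subsystems.

The factor has no proper nonzero invariant subspace. By (4.1), each $A(K)$ is therefore controllable from the $B_i$ jointly and observable from the $C_i$ jointly.

**Orders at the Origin.** Let $Q_{ij}(z,K)=C_i(zI-A(K))^{-1}B_j$. Expand it in a Laurent series at $z=0$, with coefficients rational in $K$. Let $\omega_{ij}$ be the lowest power of $z$ that occurs, with $\omega_{ij}=\infty$ if $Q_{ij}\equiv0$.

**Lemma 8.1.** For all $i,j,l$ we have $\omega_{ij}\le\omega_{il}+\omega_{lj}$, $|\omega_{ij}|\le n$ and $\omega_{ii}\ge0$. The factor is rigid if and only if $\omega_{ii}>0$ for all $i$.

*Proof.* The derivative of $Q_{ij}$ with respect to $(K_l)_{\alpha\beta}$ is column $\alpha$ of $Q_{il}$ times row $\beta$ of $Q_{lj}$. For suitable $\alpha,\beta$, this product has order $\omega_{il}+\omega_{lj}$. Differentiation in $K$ cannot lower the order, so the triangle inequality follows.

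Fix $j$ and let $J=\{i:\omega_{ij}<\infty\}$. Let $Y$ be the subspace controllable from the $B_l$ with $l\in J\cup\{j\}$. By the triangle inequality, $C_iY=0$ for $i\notin J$. Thus $Y$ is invariant and nonzero, so $Y=F$ and $J$ contains every active subsystem. Cramer's rule now gives $|\omega_{ij}|\le n$.

Finally, put $\chi=\det(zI-A(K))$. Then

$$(Q_{ii})_{\beta\alpha}=-\frac1\chi\frac{\partial\chi}{\partial(K_i)_{\alpha\beta}}=-\frac1a\frac{\partial a}{\partial(K_i)_{\alpha\beta}}+O(z).\tag{8.1}$$

Since $Q_{ii}\not\equiv0$, the polynomial $\chi$ depends on $K$, and so $r\ge1$. The remaining claims follow from (8.1). ∎

Choose a real $K^0$ at which $a$ and the leading coefficients of all the $Q_{ij}$ are nonzero. From now on we replace $A$ by $A(K^0)$ and measure gains from $K^0$. The orders of $Q_{ij}(z)=C_i(zI-A)^{-1}B_j$ are then exactly $\omega_{ij}$.

Let $F_*=\operatorname{im}A^n$, let $P$ be the projection onto $F_*$ along $\ker A^n$, and let $A_*=A|_{F_*}$. Then $\dim F_*=r$ and $A_*$ is invertible. In the rigid case, $|\det A_*|=\theta_F^r$.

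The expansions of $(zI-A)^{-1}$ at infinity and at zero are $\sum_\ell H^+_\ell z^{-\ell}$ and $\sum_\ell H^-_\ell z^{-\ell}$, where

$$H^+_\ell=\begin{cases}A^{\ell-1},&\ell\ge1,\\0,&\ell\le0,\end{cases}\qquad\qquad H^-_\ell=H^+_\ell-A_*^{\ell-1}P .$$

Note that $H^-_\ell=0$ for $\ell>n$. For either sign, $e(t)=\sum_{j,s}H^\pm_{t-s}B_ju_j(s)$ solves

$$e(t+1)=Ae(t)+\sum_iB_iu_i(t).\tag{8.2}$$

Call a pair $(i,t)$ a *slot*, and put $E^\pm_{ij}=\{\ell:C_iH^\pm_\ell B_j\ne0\}$. Draw a $\pm$ *arc* from $(j,s)$ to $(i,t)$ when $t-s\in E^\pm_{ij}$. Since $\max E^-_{ij}=-\omega_{ij}$, Lemma 8.1 shows that every nonempty path of $-$ arcs from $(j,s)$ to $(i,t)$ satisfies

$$t-s\le-\omega_{ij}\le n.\tag{8.3}$$

**Lemma 8.2.** If $F$ is rigid, every schedule of length $T$ satisfies $\det(P\Phi|_{F_*})=(\det A_*)^T$.

*Proof.* Consider a closed-loop trajectory with $e(0)\in F_*$ and $Pe(T)=0$. Then $e(0)=-\sum A_*^{-s-1}PB_ju_j(s)$, and hence $e(t)=\sum H^-_{t-s}B_ju_j(s)$.

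If $u_i(t)\ne0$, then $C_ie(t)\ne0$, so $(i,t)$ receives a $-$ arc from a slot with nonzero input. There are finitely many such slots, so a nonzero input would produce a cycle of $-$ arcs. This contradicts (8.3), because $\omega_{ii}>0$. Thus $u=0$ and $e(0)=0$.

The determinant is therefore nonzero for all real gains. It is affine in each entry of each gain, because one entry changes $\Phi$ by a multiple of a matrix of rank at most one. An affine function on $\mathbb R$ without zeros is constant. ∎

**Splitting Time into Classes.** Let $d$ be the largest positive integer for which there are integers $\tau_i$ with

$$E^+_{ij}\subseteq\tau_i-\tau_j+d\mathbb Z\quad\text{for all }i,j .$$

Since $E^+_{ii}$ meets $[1,n]$, we have $d\le n$. The *class* of the slot $(i,t)$ is $\tau_i-t \bmod d$.

**Lemma 8.3.** Arcs of both signs preserve the class. Put $L=40n^2$, and let $(j,s)$ and $(i,t)$ have the same class.

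(a) If $t-s\ge L$, there is a path of $+$ arcs from $(j,s)$ to $(i,t)$. If $C_oB_o\ne0$ for some $o$, this holds with $L=4n$.

(b) If $F$ is rigid and $s-t\ge L$, there is a path of $-$ arcs from $(j,s)$ to $(i,t)$.

*Proof.* Let $\zeta$ be a primitive root of unity of order $d'$. For either sign, $E^\pm_{ij}\subseteq\sigma+d'\mathbb Z$ holds if and only if $\zeta^\sigma Q_{ij}(\zeta z)-Q_{ij}(z)\equiv0$. This proves the first claim.

The entries of this difference are ratios of polynomials of degree at most $2n$. A nonzero such ratio has its leading exponent in $[-2n,2n]$, both at zero and at infinity. It therefore suffices to test the inclusion on the nonempty set $\bar E^\pm_{ij}=E^\pm_{ij}\cap[-2n,2n]$.

Fix a sign and a subsystem $o$. Let $\Lambda$ be the set of time shifts along walks from $o$ to $o$ with one, two or three arcs, each with its shift in the corresponding $\bar E^\pm_{ij}$. We claim that $\gcd\Lambda=d$. Clearly $d$ divides every element. Conversely, let $d'$ divide every element, and choose $\tau_i'\in\bar E^\pm_{io}$ and $\sigma_i\in\bar E^\pm_{oi}$. For $\ell\in\bar E^\pm_{ij}$, both $\tau'_i+\sigma_i$ and $\tau'_j+\ell+\sigma_i$ lie in $\Lambda$. Hence $\ell\equiv\tau_i'-\tau_j' \pmod{d'}$, and so $d'\le d$.

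For the sign $+$, we have $\Lambda\subseteq[1,6n]$. For the sign $-$ in the rigid case, (8.3) gives $\Lambda\subseteq[-6n,-1]$. By Schur's bound for the coin problem, every multiple of $d$ of the appropriate sign and of modulus at least $36n^2$ is a sum of elements of $\Lambda$. The required path takes one arc from $j$ to $o$, then closed walks at $o$, then one arc to $i$. The first and last arcs together shift time by at most $4n$.

If $C_oB_o\ne0$, then $1\in E^+_{oo}$, which gives the smaller value of $L$. ∎

For $c\in\mathbb Z/d$, let $F^c$ be the sum of the spaces $A^{\ell-1}\operatorname{im}B_j$ with $\ell\ge1$ and $\tau_j+\ell\equiv c$. Then

$$AF^c\subseteq F^{c+1},\qquad\operatorname{im}B_j\subseteq F^{\tau_j+1},\qquad C_iF^c=0\ \text{ unless }c\equiv\tau_i .$$

These spaces span $F$ by controllability. Their sum is direct. Indeed, suppose $\sum_cv_c=0$ with $v_c\in F^c$. For each $i$ and $t$, at most one of the vectors $C_iA^tv_c$ can be nonzero, so all of them vanish. Observability gives $v_c=0$.

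Consequently, a closed-loop trajectory that starts in $F^c$ lies in $F^{c+t}$ at time $t$, and only the gains in slots of class $c$ affect it. The classes can thus be designed independently. A statement about $F^0$ applies to every $F^c$ after shifting all the $\tau_i$.

The projection $P$ preserves each $F^c$, so $H^\pm_\ell\operatorname{im}B_j\subseteq F^{\tau_j+\ell}$. By controllability, for either sign,

$$F^c=\sum\big\{H^\pm_\ell\operatorname{im}B_j:\ -n<\ell\le n,\ \ \tau_j+\ell\equiv c\big\}.\tag{8.4}$$

**Steering One Vector.** Put $W=F^0\cap F_*$.

**Lemma 8.4.**

(a) If $F$ is not rigid, every $x\in F^0$ is sent to zero by some schedule of length $L+6n+1$, with $L$ as in Lemma 8.3(a).

(b) Let $F$ be rigid, let $L=40n^2$, and let $T\ge2L+6n$ be a multiple of $d$. For all nonzero $x,x'\in W$, some schedule of length $T$ sends $x$ to $x'$.

*Proof.* We use the following observation three times. Consider an affine family of solutions of (8.2) on a finite time interval, with inputs supported on a set $\Omega$ of slots. Suppose that, for each $(i,t)\in\Omega$ in the interval, $C_ie(t)$ does not vanish identically on the family. Then these outputs are all nonzero on an open dense subset of the family. Every solution in that subset is a closed-loop trajectory, with gains

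$$K_i(t)=u_i(t)\,(C_ie(t))^T/\|C_ie(t)\|^2$$

on $\Omega$ and zero gains elsewhere. A surjective affine map sends that subset to an open dense set.

*Leaving $x$.* Let $0\ne x\in F^0$ and $T_1=L+2n$. By observability, $C_jA^sx\ne0$ for some slot $(j,s)$ with $0\le s<n$. This slot has class $0$. Let $\Omega$ consist of it and of all slots before time $T_1$ that are reachable from it by $+$ arcs. Consider

$$e(t)=A^tx+\sum_{(l,s')\in\Omega}H^+_{t-s'}B_lu_l(s'),$$

with free inputs. The output at $(j,s)$ is nonzero for $u=0$, and every other slot of $\Omega$ receives an arc from $\Omega$. So the observation applies. By Lemma 8.3(a), $\Omega$ contains all slots of class $0$ with time in $[T_1-n,T_1)$. By (8.4), the states reachable from $x$ at time $T_1$ include an open dense subset of $F^{T_1}$.

*Reaching zero.* Suppose $F$ is not rigid, and choose $o$ with $\omega_{oo}=0$. Let $\Omega$ be the set of slots $(i,t)$ of class $0$ with $t+\omega_{io}\le2n$, including negative times. Each of them receives a $-$ arc from $(o,t+\omega_{io})\in\Omega$. Consider

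$$e(t)=\sum_{(l,s')\in\Omega}H^-_{t-s'}B_lu_l(s'),\qquad0\le t\le4n+1 .$$

Only finitely many inputs occur in these sums. All slots of $\Omega$ have time at most $3n$, so $e(4n+1)=0$. The set $\Omega$ contains all slots of class $0$ with time at most $n$, so $e(0)$ ranges over $F^0$ by (8.4).

Hence every point of an open dense subset of $F^0$ can be sent to zero in $4n+1$ steps. The same holds for $F^{T_1}$. Two open dense sets meet, which proves (a).

*Reaching $x'$.* Suppose $F$ is rigid, and put $e^0(t)=A_*^{t-T}x'$. By observability, $C_je^0(s)\ne0$ for some slot $(j,s)$ with $T-3n\le s<T-2n$. This slot has class $0$. Let $\Omega$ consist of it and of all slots reachable from it by $-$ arcs. The observation applies to

$$e(t)=e^0(t)+\sum_{(l,s')\in\Omega}H^-_{t-s'}B_lu_l(s'),\qquad T_1\le t\le T .$$

By (8.3), all slots of $\Omega$ have time less than $T-n$, so $e(T)=x'$. Since $s-L\ge T_1+n$, Lemma 8.3(b) shows that $\Omega$ contains all slots of class $0$ with time at most $T_1+n$. By (8.4), $e(T_1)$ ranges over $F^{T_1}$. Intersecting two open dense sets again proves (b). ∎

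**Steering the Whole Matrix.** A *root group with center $x$* is a group $\{I+\kappa x\psi:\kappa\in\mathbb R\}$, where $x$ is a nonzero vector and $\psi$ is a nonzero covector with $\psi x=0$. We use three published facts.

- **(F1)** Let $W$ be a real vector space of finite dimension at least two. An irreducible subgroup of $SL(W)$ generated by root groups is either $SL(W)$ or the symplectic group of a nondegenerate alternating form [McL67].
- **(F2)** Every matrix in $SL_m(\mathbb R)$ is a product of four unitriangular matrices, alternately upper and lower [VSS12].
- **(F3)** Every real symplectic matrix is a product of at most nine matrices of the forms $\left[\begin{smallmatrix}I&S\\0&I\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}I&0\\S&I\end{smallmatrix}\right]$ with $S$ symmetric [JTZ20].

A schedule cannot be run backwards, so the next lemma must avoid inverses.

**Lemma 8.5.** Let $m=\dim W$, and let $\mathcal S\subseteq GL(W)$ generate the group $\mathcal G$. Assume the following.

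1. Every element of $\mathcal S$ has determinant $\pm1$.
2. For all nonzero $x,x'\in W$, some element of $\mathcal S$ sends $x$ to $x'$.
3. $\mathcal S$ contains $h(I+\kappa v\phi)$ for all $\kappa\in\mathbb R$, where $h$ is fixed and $\{I+\kappa v\phi\}$ is a root group.

Then $\mathcal G$ has a normal subgroup $\Gamma$, each of whose cosets contains an element with square $I$. Moreover, there is a product of $O(m^3)$ elements of $\mathcal S$, with certain marked factors equal to $h$, that has the following property. When each marked factor is replaced by $h(I+\kappa_jv\phi)$ and the $\kappa_j$ vary, the product ranges over a full coset of $\Gamma$.

*Proof.* Let $\Gamma$ be generated by the $\mathcal G$-conjugates of the given root group.

We first show that $\Gamma$ is irreducible. Let $Y$ be a minimal nonzero $\Gamma$-invariant subspace. Its translates $gY$, $g\in\mathcal G$, are also minimal, so distinct translates meet only in $0$. They cover $W$ by assumption 2. Any translate not contained in $\ker\phi$ contains $v$, and only one translate contains $v$. That translate therefore contains $W\setminus\ker\phi$ and equals $W$.

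By (F1), $\Gamma$ is $SL(W)$ or a symplectic group. In the first case, each coset contains $I$ or a reflection. In the second case, each $g\in\mathcal G$ normalizes $\Gamma$ and so multiplies the form by a scalar, which is $\pm1$ by assumption 1. Each coset then contains $I$ or the matrix $\operatorname{diag}(I,-I)$ in a symplectic basis.

Now consider any product $g$ with marked factors. Let $f_j$ be the product of all factors applied before the $j$th mark. After the replacement, the product equals

$$g\cdots\big(I+\kappa_2(f_2^{-1}v)(\phi f_2)\big)\big(I+\kappa_1(f_1^{-1}v)(\phi f_1)\big),\tag{8.5}$$

where $g$ and the $f_j$ do not depend on the $\kappa_j$. The root groups in (8.5) lie in $\Gamma$. By assumption 2, one extra factor before a mark makes the center $f_j^{-1}v$ any prescribed nonzero vector. It remains to arrange that the product of these root groups is all of $\Gamma$.

*Symplectic case.* A symplectic root group is determined by its center. The symmetric matrices have a basis of rank-one matrices. Hence each of the two block triangular groups in (F3) is a product of at most $m^2$ root groups. So $\Gamma$ is the product of a fixed list of $O(m^2)$ root groups, and we prescribe their centers.

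*Special linear case.* Here the center does not determine the covector. Call a product of at most three elements of $\mathcal S$ a *loop* if it fixes $v$. Let $E$ be the smallest space of covectors that contains $\phi$ and is invariant under right multiplication by loops. Then $E\subseteq v^\perp$, and we claim that equality holds.

For each $x\ne0$, choose $s_x,t_x\in\mathcal S$ with $s_xv=x$ and $t_xx=v$. Put $E_x=Es_x^{-1}$. Since $s_v$ and $t_xs_x$ are loops, $E_v=E$ and $E_x=Et_x$. For $p\in\mathcal S$, the product $t_{px}ps_x$ is a loop, so $E_{px}p=E_x$. This identity extends to all $p\in\mathcal G$. Thus $E$ is invariant under the stabilizer of $v$ in $SL(W)$, which acts irreducibly on $v^\perp$. This proves the claim.

By counting dimensions, $v^\perp$ is therefore spanned by the covectors $\phi\lambda$, where $\lambda$ is a product of at most $m-2$ loops.

Fix $x\ne0$ and let $U_x=\{I+x\psi:\psi x=0\}$. Append one factor so that the current product $f$ satisfies $fx=v$. The covectors $\phi\lambda f$ span $x^\perp$. We can thus append some $\lambda$, followed by a mark, whose covector is independent of those already obtained for $x$. This costs at most $3m$ factors. After $m-1$ such marks, the corresponding root groups in (8.5) multiply to $U_x$.

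The upper and lower unitriangular groups are each contained in a product of $m$ groups $U_x$, one for each coordinate vector, taken in a fixed order. By (F2), at most $12m^3$ factors give all of $SL(W)$. ∎

### 8.2. Proofs of the Main Results

**Proof of Lemma 3.2.** The error $e=x-\hat x$ satisfies $e(k+1)=A(K(k))e(k)+\eta(k)$. At multiples of $M$, this gives $e^+=\Phi e+\tilde\eta$ with $\|\tilde\eta\|\le c_1\delta$. The bound along trajectories follows by summing a geometric series.

Choose $\pi>0$ and $\hat\kappa\in(0,1)$ with $(1+\pi)\|\Phi\|^2\le1-\hat\kappa$. Put $\Delta w_i=\sum_{j\ne i}\Phi_{ij}e_j$ and

$$s_i=(1+\pi)\|\Phi_{ii}e_i+\Delta w_i\|^2-(1-\hat\kappa)\|e_i\|^2 .$$

Young's inequality gives the finite-step dissipation inequalities

$$\|e_i^+\|^2\le(1-\hat\kappa)\|e_i\|^2+s_i+(1+1/\pi)\|\tilde\eta_i\|^2 .$$

The quadratic supply rates satisfy $\sum_is_i\le0$, as in [LSZ19, Theorem 4.5]. Summing over $i$ finishes the proof. ∎

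**Proof of Theorem 4.2.** Let $F=Y_s/Y_{s-1}$. If no subsystem is active in $F$, take $F_*=F$ and $P=I$, and Lemma 8.2 holds trivially. Choose a subspace $Z\subseteq Y_s$ that maps isomorphically onto $F_*$.

(i) Fix $\xi$ and a point $x^0$. For $z\in Z$, let $e(t)$ be the difference between the trajectories from $x^0+z$ and from $x^0$.

By induction, $e(t)\in Y_s$. Indeed, a subsystem with $C_iY_s=0$ sees the same history in both trajectories, and every other subsystem has $\operatorname{im}B_i\subseteq Y_s$. Modulo $Y_{s-1}$, only the active subsystems contribute. In $F$ we therefore have

$$e(t+1)=Ae(t)+\sum_{i\text{ active}}B_i\tilde\varphi_{i,t}(C_ie(t)),$$

where the Borel maps $\tilde\varphi_{i,t}$ do not depend on $z$ and absorb the shift by $K^0$.

Let $\Psi:F_*\to F_*$ send $e(0)$ to $Pe(k)$. We claim that, for arbitrary Borel maps $\tilde\varphi_{i,t}$ and every open set $O$,

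$$\operatorname{vol}\Psi^{-1}(O)\le\theta_F^{-rk}\operatorname{vol}O.\tag{8.6}$$

Suppose first that the maps are continuously differentiable. The Jacobian of $\Psi$ has the form $P\Phi|_{F_*}$, so its determinant has modulus $\theta_F^{rk}$ by Lemma 8.2. The difference of two solutions is a trajectory of some linear schedule, because equal outputs give equal inputs. Hence Lemma 8.2 also shows that $\Psi$ is injective. A change of variables gives (8.6).

For continuous maps, approximate locally uniformly by smooth maps and apply Fatou's lemma.

For Borel maps, restrict $e(0)$ to a bounded set. Apply Lusin's theorem to each $\tilde\varphi_{i,t}$, with respect to the image of Lebesgue measure under $e(0)\mapsto C_ie(t)$. This gives continuous maps that produce the same trajectory up to time $k$, outside a set of arbitrarily small measure. So (8.6) holds in general.

The event $\|x(k)-\hat x(k)\|\le\varepsilon$ confines $Pe(k)$ to a set whose diameter is at most a constant times $\varepsilon$. By (8.6), it holds on a set of $z$ of volume at most $c_2\varepsilon^r\theta_F^{-rk}$. Integrate over $x^0$ in the orthogonal projection of the ball onto $Z^\perp$, divide by the volume of the ball, and average over $\xi$. This gives (4.2).

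(ii) Suppose that an FSF exists, and choose $\varepsilon>0$ with $\alpha(\varepsilon)\ge2\psi/\hat\kappa$. For every $x(0)$ we have $\limsup_j\mathbb E\,V(jM)\le\psi/\hat\kappa$. Markov's inequality gives

$$\liminf_{j\to\infty}\mathbb P\big(\|x(jM)-\hat x(jM)\|\le\varepsilon\big)\ge\tfrac12 .$$

By Fatou's lemma, the same holds when $x(0)$ is uniform on any ball. Since $\theta_F\ge1$, this contradicts (4.2) for large $\varrho$. ∎

**Proof of Theorem 5.1.** Every transition matrix is block triangular along the chain, and different factors use the gains of different subsystems. We may therefore treat the factors separately. On a factor with no active subsystem, all eigenvalues have modulus $\theta_F$, and the spectral radius of $\Phi$ is $\theta_F^M$.

*Lower bound.* On a rigid factor, apply Lemma 8.2 to $j$ repetitions of the schedule. It gives $\|P\Phi^j|_{F_*}\|\ge\theta_F^{jM}$. Gelfand's formula yields $\rho(\Phi)\ge\theta_F^M$.

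*Active factors that are not rigid.* Let $n_F=\dim F$. In each class, use Lemma 8.4(a) to annihilate a nonzero vector in the current image of $F^c$, and repeat. The classes run in parallel. After at most $n_F$ rounds, that is, $n_F(L+6n_F+1)$ steps, the transition matrix on $F$ is zero.

This length is at most $47n_F^3$. Under full local information, $C_iB_i\ne0$ for every active $i$. Then $L=4n_F$, and the length is at most $11n_F^2$.

If $\theta=0$, every factor is either of this kind or is one-dimensional with zero dynamics. Treat the factors one after another, from the top of the chain. Stage $s$ maps $Y_s$ into $Y_{s-1}$, so the full product is zero. Summing the lengths proves (ii).

*Active rigid factors.* Use the notation of Section 8.1, and fix a multiple $T$ of $d$ in $[2L+6n,\,2L+7n]$. A *word* is a schedule whose length $t$ is a multiple of $d$ and whose transition matrix maps $W$ into $W$. Let $\mathcal S$ consist of the maps $\theta_F^{-t}\Phi|_W$ given by words of length $t\le T$. We check the assumptions of Lemma 8.5.

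For every schedule of length $t\in d\mathbb N$, the map $P\Phi$ preserves $W$. It is invertible there by Lemma 8.2. As in the proof of that lemma, its determinant is then independent of the gains. The restrictions of $A^d$ to the $d$ spaces $F^c\cap F_*$ are conjugate through $A_*$. Hence $|\det(A^t|_W)|=\theta_F^{\,t\dim W}$, which gives assumption 1.

Assumption 2 is Lemma 8.4(b).

For assumption 3, take a slot $(o,s)$ of class $0$ with $0\le s<d$. Since $\omega_{oo}>0$, there are a column $b$ of $B_o$, a row $\bar c$ of $C_o$, and a negative multiple $\ell$ of $d$ with $\bar cH^-_\ell b\ne0$. Put

$$v=A_*^{-s-1}Pb\in W,\qquad\phi=\bar cA^s|_W .$$

Then $\phi v=-\bar cH^-_0b=0$. Also $\phi A_*^\ell v=-\bar cH^-_\ell b\ne0$, so $v$ and $\phi$ are nonzero. The schedule of length $T$ whose only feedback term is $\kappa b\bar c$, at time $s$, acts on $W$ as $A_*^T(I+\kappa v\phi)$, where $A_*^T$ is the $T$th power. This gives assumption 3.

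Lemma 8.5 now provides words of one common length $O(n^3T)=O(n^5)$ whose normalized matrices fill a coset of $\Gamma$. The same holds in every class.

Let $M$ exceed all these lengths by at least $n$. In each orbit of the map $c\mapsto c+M$ on $\mathbb Z/d$, choose one class. Put such a word in the slots of that class, and set all other gains to zero. Say the chosen class is $0$ and its orbit has $p$ elements. Then

$$\theta_F^{-pM}\Phi^p|_W=h_0^{\,j}\,g,\qquad h_0=\theta_F^{-d}A^d|_W\in\mathcal S,$$

where $j$ is fixed and $g$ is any element of the coset. The right side ranges over another coset of $\Gamma$, so we can choose it to have square $I$.

Thus $\Phi^{2p}=\theta_F^{2pM}I$ on $W$ and on its images under powers of $\Phi$. Taken over all orbits, these spaces span $F_*$. The last $n$ gains are zero, so $\Phi$ maps $F$ into $F_*$. Hence the spectral radius on $F$ is $\theta_F^M$. Running all factors in parallel proves (i).

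In case (iii), either $\theta=0$ and (ii) applies, or the factor is rigid with $F_*=F$. In the latter case take $M$ to be a multiple of $d$. Then $p=1$, and two repetitions of the schedule give $\theta^{2M}I$. ∎

**Proof of Corollary 5.2.** (i) Necessity is Theorem 4.2(ii). If $\theta<1$, repeat the schedule of Theorem 5.1(i) until $\|\Phi\|<1$, and apply Lemma 3.2.

(ii) By Theorem 4.2(ii), every factor with $\theta_F\ge1$ must have an active subsystem with memory. This forces $\theta_0<1$. It also gives the lower bound on the number of such subsystems, because no subsystem is active in two factors.

Conversely, let $\theta_0<1$. In each factor with $\theta_F\ge1$, choose an active subsystem $o$ and give it a register. This replaces $A,B_o,C_o$ by $A\oplus0$, $B_o\oplus1$, $C_o\oplus1$. Adjoin the register to $Y_s$ and to all later members of the chain. The chain remains invariant, and only the quotient $F$ changes, to $F\oplus\mathbb R$.

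This quotient is again a factor. An invariant subspace of it that contains $\operatorname{im}(B_o\oplus1)$ contains the register and a nonzero invariant subspace of $F$, so it is everything. An invariant subspace annihilated by $C_o\oplus1$ is a proper invariant subspace of $F$, so it is zero.

The new factor is not rigid, since its closed-loop maps include $A\oplus\kappa$ for all $\kappa\in\mathbb R$. The enlarged network thus has $\theta<1$. Apply (i) to it, with the abstract value of each register set to zero. ∎

**Proof of Corollary 5.3.** By (4.1), a controllable and observable triple has a single factor. If $A$ is invertible and $CA^{-1}B=0$, then $\det(A+BKC)=\det A$ for all $K$. The factor is then rigid, with $\theta=|\det A|^{1/n}$.

Conversely, suppose that the factor is rigid. Then (8.1) at $K=0$ shows that $C(zI-A)^{-1}B$ vanishes at $z=0$. By minimality $A$ is invertible, and so $CA^{-1}B=0$. Theorem 5.1(i) completes the proof. ∎

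**Proof of Proposition 6.1.** The transfer function from $\nu_n$ to $x_n$ is

$$\frac{z^m-1}{z(z^m-1)-1}.$$

It is in lowest terms, has degree $n$, and is nonzero at $z=0$. Corollary 5.3 gives $\theta=0$.

Take any schedule of length $M$, and let $\Phi'$ be the block of $\Phi$ on the coordinates $x_1,\dots,x_m$. Modify the product by resetting $x_n$ to zero at the times $m,2m,\dots$ that are less than $M$. There are $\lceil M/m\rceil-1$ resets, and each changes the product by a matrix of rank at most one.

Consider a stretch of at most $m$ steps that starts with $x_n=0$. Each value that leaves $x_m$ re-enters at $x_1$, increased by a linear combination of the values that left earlier in the stretch. So the stretch acts on $(x_1,\dots,x_m)$ as a cyclic permutation times a unitriangular matrix, and is invertible.

The corresponding block of the modified product is therefore invertible, and

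$$\operatorname{rank}\Phi'\ge m-\lceil M/m\rceil+1 .$$

If $\Phi=0$, then $\lceil M/m\rceil\ge m+1$, that is, $M>m^2=(n-1)^2$. ∎
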